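# When Stale Feedback Is Worthless: The Critical Feedback Delay for Energy-Harvesting Actuators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how late the state reports of an energy-harvesting actuator can arrive and still reduce the average age of actuation (AoA). Energy arrivals and channel successes are independent Bernoulli processes with probabilities $\lambda,\mu\in(0,1)$, and the battery holds $B_m$ units. If $\lambda\ge\mu$, there is a finite critical delay from which on feedback has exactly zero value and always-transmit is optimal. If $\lambda<\mu$ and the battery is large enough, feedback with any finite delay is strictly better than none. For $\lambda\ge\mu\ge1/2$, a linear recursion gives the critical delay exactly. For all $\lambda\ge\mu$, a closed form gives it up to an additive constant that depends only on $\mu$. At $\lambda=\mu$, it is $(\ln B_m-\ln\ln B_m)/\ln\frac1{1-\mu}+O(1)$. With undelayed feedback, always-transmit is optimal if and only if it keeps the battery full with stationary probability at least $1-\lambda$.

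## I. Introduction

The Age of Information (AoI) [2] measures the freshness of the data held by a receiver. The Age of Actuation (AoA) [3], [4] measures the time since the receiver last acted on such data. The two differ when acting consumes harvested energy.

Nikkhah, Ephremides, and Pappas [1] showed numerically that a transmitter can lower the average AoA by withholding updates, even when transmissions are free. Silence saves the actuator's energy for a moment when the AoA is larger. Their scheduler is told the AoA and the battery level after every slot.

These reports are themselves status updates, and they age too. How fresh must they be? One might expect their value to fade gradually with the delay. We show that when energy arrives at least as often as the channel succeeds, the value becomes exactly zero after finitely many slots. For $\mu=\lambda=1/2$ and a ten-unit battery, two slots are enough. When energy is the scarcer resource and the battery is large, the value never becomes zero.

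### A. Related Work

*1) Instantaneous Feedback or No Feedback:* The closest work is [1]. It proves an AoA-threshold structure under instantaneous feedback and computes the average AoA of always-transmit. It locates by simulation the *greedy region*, in which the AoA-optimal policy transmits essentially all the time.

For sensors that spend harvested energy on transmission, Feng and Yang [5] treat an infinite battery with and without erasure feedback. Arafa et al. [6], [7] treat a unit battery, where greedy updating is optimal without feedback once the erasure probability reaches $1/2$. Munari and Badia [8] study the role of feedback under a limited number of transmissions. In these works every attempt uses up a resource, whereas here only an actuation does.

*2) Outdated Feedback:* Hatami et al. [9] consider a controller that learns the battery level only through received updates. Banerjee and Ulukus [10] give a constant-factor guarantee for rate-constrained AoI minimization with delayed feedback. A decision problem with a fixed delay becomes a Markov decision process (MDP) once the pending actions are added to the state [11], [12], but its size then grows exponentially with the delay.

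To our knowledge, the delay at which feedback stops reducing the AoA has not been studied, and the greedy region has not been determined analytically even at zero delay.

### B. Contribution

Our results hold for the model of [1] with $0<\mu,\lambda<1$ and untruncated age.

- We prove that feedback of a given delay is worthless if and only if always-transmit is optimal at that delay (Theorem 1).
- We determine the greedy region at zero delay for every battery size (Theorem 2). This explains the symmetry observed in [1] for $B_m=1$.
- For $\lambda\ge\mu$, we prove that the critical delay is finite. We determine it exactly if $\mu\ge1/2$ (Theorem 3), and up to an additive constant depending only on $\mu$ in general (Theorem 4).
- As $B_m\to\infty$, we show that the critical delay is bounded for $\lambda>\mu$, logarithmic for $\lambda=\mu$, and eventually infinite for $\lambda<\mu$ (Theorem 5).

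The main step combines the standard policy-comparison identity for MDPs [13] with Harris's correlation inequality [14]. This controls all sequences of pending actions at once.

## II. System Model

### A. System Dynamics

The channel outcomes $M(k)$ and the energy arrivals $\Lambda(k)$, $k\ge1$, are independent Bernoulli variables with means $\mu,\lambda\in(0,1)$. We define $M(k)$ in every slot, whether or not the channel is used. The action is $d(k)=1$ for transmitting and $d(k)=0$ for idling. As in [1], we write
$$\bar\mu=1-\mu,\quad \bar\lambda=1-\lambda,\quad w=\mu\lambda,\quad x=\mu\bar\lambda,\quad y=\bar\mu\lambda,\quad z=\bar\mu\bar\lambda,\quad r=y/x .$$

The energy available in slot $k$ is $\beta(k)=B(k-1)+\Lambda(k)$, and we set $v(k)=\mathbb 1\{\beta(k)\ge1\}$. An actuation occurs when $d(k)M(k)v(k)=1$. The battery has capacity $B_m\ge1$ and evolves as
$$B(k)=\min\{B_m,\ (\beta(k)-d(k)M(k))^+\}.\tag{1}$$

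The AoA $A(k)$ is reset to $1$ by an actuation. The AoI $I(k)$ is reset to $1$ by a reception, i.e., when $d(k)M(k)=1$. Otherwise each age grows by one. The state is $s(k)=(A(k),B(k))$. We start from $s(0)=(1,0)$ and $I(0)=1$, so $I(k)\le A(k)$ for all $k$.

Under always-transmit, which is the AoI-optimal policy, the battery is a birth–death chain. Its transition matrix $\mathbf P$ has up-probability $y$ and down-probability $x$, and its stationary law is $p_b=r^b/\sum_{j=0}^{B_m}r^j$. The average AoA of this policy is
$$\bar A^{*,I}=\frac1\mu+\frac{\bar\lambda}{\lambda}\,p_0=\frac1\lambda+\frac{\bar\mu}{\mu}\,p_{B_m}.\tag{2}$$
The first expression is [1, Theorem 3]. The second follows from the flow balance $xp_0-yp_{B_m}=\mu-\lambda$.

### B. Feedback Delay and the Critical Delay

A policy with delay $\Delta\in\{0,1,\dots\}$ chooses $d(k)$ from the states $s(j)$ with $j\le k-1-\Delta$, its own past actions, and private randomness. The setting of [1] is $\Delta=0$. A policy with $\Delta=\infty$ receives no reports, but it may be time-varying and randomized. Let $\bar A_\Delta$ be the infimum of
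$$\bar A=\limsup_{N\to\infty}\frac1N\sum_{k=0}^{N-1}\mathbb E[A(k)]$$
over all policies with delay $\Delta$. Then $\bar A_0\le\bar A_1\le\dots\le\bar A_\infty\le\bar A^{*,I}$. We define the **critical delay** as
$$\Delta^*=\min\{\Delta<\infty:\ \bar A_\Delta=\bar A_\infty\},\qquad\min\emptyset=\infty .$$
Thus feedback is useful exactly when its delay is below $\Delta^*$.

## III. Feedback and the Greedy Region

In this section, we compute the cost of one idle slot and use it to relate $\Delta^*$ to the greedy region.

### A. The Cost of Idling

Define
$$c_b=\frac{p_0+\dots+p_{B_m-b}}{\lambda}\quad(0\le b\le B_m),\qquad c_{B_m+1}=0,\tag{3}$$
$$f(k)=v(k)\big(A(k-1)-c_{\beta(k)}\big).\tag{4}$$
The number $c_b$ acts as the price of the $b$-th energy unit, in slots of age. It decreases in $b$ and is at most $1/\lambda$.

**Lemma 1.** There is a function $h$, bounded below, such that every policy satisfies
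$$\sum_{k=0}^{N-1}\mathbb E[A(k)]=N\bar A^{*,I}+\sum_{k=1}^N\mathbb E\big[(1-d(k))f(k)\big]-\mathbb E[h(s(N))].\tag{5}$$
If the policy has finite average AoA, then $\mathbb E[h(s(N))]=O(\sqrt N)$.

*Proof.* See Appendix A. ∎

For a word $\sigma\in\{0,1\}^n$, let $G(b,\sigma)=\mathbb E[f(n+1)]$ when the system starts from $s(0)=(1,b)$, $I(0)=1$, and uses the actions $\sigma$ in slots $1,\dots,n$.

**Lemma 2.** For every finite $\Delta$:

(i) If $G(b,\sigma)\ge0$ for all $b$ and all $\sigma\in\{0,1\}^\Delta$, then $\bar A_\Delta=\bar A^{*,I}$.

(ii) If $G(b,1^\Delta)<0$ for some $b$, then $\bar A_\Delta<\bar A^{*,I}$.

*Proof.* See Appendix A. ∎

### B. Optimality Analysis

The definition of $\Delta^*$ involves the best policy without feedback. The next theorem removes the need to find that policy.

**Theorem 1.** For every finite $\Delta$, there is a $\gamma>0$, depending on $\mu,\lambda,B_m,\Delta$, such that
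$$\bar A_\infty-\bar A_\Delta\ \ge\ \gamma\,(\bar A^{*,I}-\bar A_\infty).\tag{6}$$
Consequently, $\Delta\ge\Delta^*$ if and only if always-transmit is optimal among the policies with delay $\Delta$.

*Proof.* See Appendix B. ∎

The reason is that a report of a very large AoA justifies a transmission however old the report is. Hence stale feedback helps unless there is nothing to gain from idling.

**Theorem 2.** With undelayed feedback, always-transmit is AoA-optimal (equivalently, $\Delta^*=0$) if and only if
$$p_{B_m}\ge\bar\lambda.\tag{7}$$

*Proof.* Since $c_1=(1-p_{B_m})/\lambda$, condition (7) says that $c_1\le1$. In that case $f\ge0$, and Lemma 2(i) applies. Otherwise $G(0,\emptyset)=\lambda(1-c_1)<0$, and Lemma 2(ii) applies. ∎

## IV. The Critical Delay

### A. Finiteness and Exact Value

Set $\eta_b=1-\mu c_b$, which increases in $b$ and is at most $1$. The key parameter is
$$\eta=\eta_1=1-\frac\mu\lambda\,(1-p_{B_m}).\tag{8}$$
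It is positive whenever $\lambda\ge\mu$.

**Lemma 3.** Let $\sigma\in\{0,1\}^n$. In the system that defines $G(b,\sigma)$, write $\beta=\beta(n+1)$, $v=v(n+1)$, and $\delta_\sigma=1-\mu\mathbb E[I(n)]$. Then
$$\mu G(b,\sigma)\ \ge\ \mathbb E\big[(\eta_\beta-\delta_\sigma)v\big]+\mu\,\mathbb E\big[(A(n)-I(n))v\big].\tag{9}$$
Moreover, $\delta_\sigma\le\bar\mu^{n+1}$, with equality for $\sigma=1^n$. If $\sigma$ has at least $\bar\mu/\mu$ zeros, then $\delta_\sigma\le0$.

*Proof.* By (4),
$$\mu f(n+1)=(\mu I(n)-1)v+\eta_\beta v+\mu(A(n)-I(n))v .$$
Condition on the energy arrivals. By (1), both $I(n)$ and $v$ are nonincreasing functions of $M(1),\dots,M(n)$. Harris's inequality [14] states that two nonincreasing functions of independent variables have nonnegative covariance. Since $I(n)$ does not depend on the arrivals, we get $\mathbb E[(\mu I(n)-1)v]\ge-\delta_\sigma\mathbb E[v]$. This proves (9).

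The empty word has $\delta=\bar\mu$. Appending a transmission maps $\delta$ to $\bar\mu\delta$. Appending an idle slot maps $\delta$ to $\delta-\mu\le\bar\mu\delta$. The remaining claims follow by induction. ∎

Let $\mathbf R$ be the part of $\mathbf P$ in which no actuation occurs. Its nonzero entries are $R_{0,0}=\bar\lambda$, $R_{B_m,B_m}=\bar\mu$, $R_{b,b}=z$ for $0<b<B_m$, and $R_{b,b+1}=y$ for $b<B_m$. Define vectors indexed by $b=0,\dots,B_m$ through
$$u_0(b)=\lambda+\bar\lambda\mathbb 1\{b\ge1\},\qquad g_0(b)=\lambda(1-c_{b+1})+\bar\lambda(1-c_b)\mathbb 1\{b\ge1\},$$
$$u_{n+1}=\mathbf Ru_n,\qquad g_{n+1}=\mathbf Pg_n+u_{n+1}.\tag{10}$$

**Theorem 3.** Suppose that $\eta>0$, and let $U=\lceil\ln\eta/\ln\bar\mu\rceil$.

(i) The critical delay is finite, and $\Delta^*\le U-1$.

(ii) If also $\mu\ge1/2$, then
$$\Delta^*=\min\{n\ge0:\ g_n(b)\ge0\text{ for all }b\}.\tag{11}$$

*Proof.* (i) For $n=U-1$, every $\sigma$ has $\delta_\sigma\le\bar\mu^U\le\eta$. Also $\eta_\beta\ge\eta$ whenever $v=1$. So (9) gives $G(b,\sigma)\ge0$, and Lemma 2(i) applies.

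(ii) Conditioning on the first slot and using induction, the mean of $f(n+1)$ under always-transmit from $(A,b)$ is $(A-1)u_n(b)+g_n(b)$. In particular, $g_n(b)=G(b,1^n)$.

Every other word contains a zero. Since $\bar\mu/\mu\le1$, such a word has $\delta_\sigma\le0$, and (9) gives $G(b,\sigma)\ge0$. By Lemma 2, $\bar A_n=\bar A^{*,I}$ holds if and only if $g_n\ge0$. Theorem 1 now gives (11). ∎

**Remark 1.** The proof of Lemma 3 is conditional on the arrivals, and the proof of Lemma 1 allows $d(k)$ to depend on $\Lambda(1),\dots,\Lambda(k)$. Hence, for $\eta>0$ and $\Delta\ge U-1$, always-transmit remains optimal even if the transmitter also observes the energy arrivals in real time.

### B. Closed-Form Estimates

The bound in Theorem 3(i) has the right order for every channel. Its leading correction is doubly logarithmic.

**Theorem 4.** Let $\lambda\ge\mu$. For every $B_m$:

(i) $U/10\le\Delta^*+1\le U$.

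(ii) There is a constant $C_\mu$, depending only on $\mu$, such that
$$\left|\Delta^*-\frac{\ln(1/\eta)-\ln\ln(e/\eta)}{\ln(1/\bar\mu)}\right|\le C_\mu.\tag{12}$$

*Proof.* See Appendix C. ∎

### C. Dependence on the Battery Size

**Theorem 5.** Fix $\mu$ and let $B_m\to\infty$.

(i) For fixed $\lambda>\mu$, $\Delta^*$ stays bounded.

(ii) For $\lambda=\mu$, we have $\Delta^*=(\ln B_m-\ln\ln B_m)/\ln(1/\bar\mu)+O(1)$.

(iii) For fixed $\lambda<\mu$, we have $\Delta^*=\infty$ for all sufficiently large $B_m$.

(iv) Let $\lambda=\mu(1-\kappa/B_m)$ with $\kappa>0$ fixed, and let $\kappa_c=\bar\mu\ln(1+1/\bar\mu)$. If $\kappa<\kappa_c$, then $\Delta^*=O(\ln B_m)$. If $\kappa>\kappa_c$, then $\Delta^*=\Omega(B_m^2/\ln B_m)$, where the value $\infty$ is not excluded.

In particular, $\Delta^*$ is finite for every battery size if and only if $\lambda\ge\mu$.

*Proof.* Part (i) follows from Theorem 3(i), since $\eta\ge1-\mu/\lambda$. Part (ii) is (12) with $\eta=1/(B_m+1)$. Parts (iii) and (iv) are proved in Appendix D. The last statement combines (iii) with Theorem 3(i). ∎

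## V. Illustration of the Results

**The greedy region at zero delay.** For $B_m=1$, condition (7) reads
$$\bar\mu\lambda^2\ge\mu\bar\lambda^2 .$$
Its boundary is invariant under $(\mu,\lambda)\mapsto(1-\mu,1-\lambda)$. This is the symmetry about $(1/2,1/2)$ seen numerically in [1].

As $B_m$ grows, $p_{B_m}$ decreases to $(1-1/r)^+$. The region therefore shrinks to $\bar\mu\lambda^2\ge\mu\bar\lambda$, which lies strictly inside $\lambda>\mu$. For $\mu=1/2$, the limit is $\lambda\ge(\sqrt5-1)/2\approx0.618$. The nearly diagonal boundary reported in [1] for $B_m=10$ marks a different set, namely where the simulated transmission rate is approximately one.

**An exact critical delay.** Let $\mu=\lambda=1/2$ and $B_m=10$. Recursion (10) gives
$$g_1=\tfrac1{88}(1,\,-9,\,-4,\,12,\dots),$$
where the omitted entries are positive. Since $u_2\ge1/4$, we have $g_2\ge\frac14-\frac9{88}>0$. Hence $\Delta^*=2$. Reports that are one slot late reduce the average AoA, and reports that are two slots late do not.

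## VI. Conclusion

Feedback from an energy-harvesting actuator loses all its value at a finite delay whenever $\lambda\ge\mu$. For $\lambda<\mu$ and a large battery, it keeps a positive value at every finite delay. Two questions remain open. For $\lambda\ge\mu$ with $\mu<1/2$, we determine a nonzero critical delay only to the accuracy of Theorem 4. For $\eta\le0$ and a battery too small for Theorem 5(iii), we do not decide whether it is finite.

## Appendix A: Proofs of Lemmas 1 and 2

### A. Proof of Lemma 1

Let $m_0=1/\lambda+\bar\mu/\mu$ and $m_b=1/\mu$ for $b\ge1$. Define
$$h(A,b)=(A-1)m_b-\frac1\mu\sum_{j=1}^bc_j .$$
Let $s'$ be the state that follows $(A,b)$ under a transmission. We claim that
$$A+\mathbb E[h(s')]-h(A,b)=\bar A^{*,I}.\tag{13}$$

For $b\ge1$, the left side equals $(1+xc_b-yc_{b+1})/\mu$. The relation $xp_{j+1}=yp_j$ gives $xc_b-yc_{b+1}=xp_0/\lambda$. This yields the first expression in (2).

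For $b=0$, we have $1+\bar\lambda m_0+y/\mu=m_0$, so the left side equals $m_0-yc_1/\mu$. This is the second expression in (2).

Now let $s'(k)$ be the state that slot $k$ would produce with $d(k)=1$. It differs from $s(k)$ only if $d(k)=0$ and $M(k)=v(k)=1$. In that case, with $A=A(k-1)$ and $\beta=\beta(k)$,
$$h(s(k))-h(s'(k))=h(A+1,\min\{\beta,B_m\})-h(1,\beta-1)=\frac{A-c_\beta}\mu .$$
Since $M(k)$ is independent of $(d(k),A,\beta)$, equation (13) gives
$$\mathbb E[h(s(k))]-\mathbb E[h(s(k-1))]=\bar A^{*,I}-\mathbb E[A(k-1)]+\mathbb E[(1-d(k))f(k)].$$
Summing over $k$ and using $h(1,0)=0$ proves (5).

Finally, the ages $1,\dots,A(N)-1$ all occur before time $N$. Hence $(A(N)-1)^2\le2\sum_{k<N}A(k)$, and
$$\mathbb E[A(N)]\le1+\Big(2\sum_{k<N}\mathbb E[A(k)]\Big)^{1/2}.\tag{14}$$
Since $|h(A,b)|=O(A)$, the last claim follows. ∎

### B. Proof of Lemma 2

(i) Fix $k>\Delta$ and condition on the transmitter's information in slot $k$, including its private randomness. This fixes the reported state $s(k-1-\Delta)=(A,b)$, the word $\sigma=(d(k-\Delta),\dots,d(k-1))$, and $d(k)$. The channel outcomes and arrivals from slot $k-\Delta$ on are independent of this information.

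Since $f(k)$ is nondecreasing in the reported age, its conditional mean is at least $G(b,\sigma)\ge0$. By (5), every policy has $\bar A\ge\bar A^{*,I}$.

(ii) We first record a *steering property*. Under always-transmit, any state $(1,b)$ is reached from any state after exactly $B_m+1$ slots with probability at least $\min\{w,x,y\}^{B_m+1}$. To see this, move the battery to $b$ one unit at a time, and let $M=\Lambda=1$ in the remaining slots.

Consider the policy that idles exactly when the latest report is $(1,b)$ and its last $\Delta$ actions were all transmissions. By the steering property, after any history it idles within the next $B_m+\Delta+2$ slots with probability bounded away from zero. Its expected number of idle slots therefore grows linearly in $N$. Each of them contributes $G(b,1^\Delta)<0$ to (5). Since $h$ is bounded below, $\bar A<\bar A^{*,I}$. ∎

## Appendix B: Proof of Theorem 1

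Constants $C$ in this appendix depend only on $\mu,\lambda,B_m,\Delta$. Following [11], [12], a policy with delay $\Delta$ is a policy for the MDP with state
$$Z(j)=\big(s(j),\,d(j+1),\dots,d(j+\Delta)\big),$$
action $d(j+\Delta+1)$, and cost $A(j)$. Let $J_N(Z)$ be the optimal expected cost over $N$ stages. Let $Q_N(Z,d)$ be the same quantity when the first action is $d$. Let $\mathcal Z_1$ be the finite set of states with $A=1$, and put $J_N^-=\min_{\mathcal Z_1}J_N$. Always-transmit shows that $J_N^-=O(N)$.

*Step 1: Comparison of initial states.* Suppose that the actions are chosen by fair coin tosses. By the steering property, any given state of $\mathcal Z_1$ is then reached from any state within $\Delta+B_m+1$ stages with probability bounded away from zero. The hitting time thus has uniformly geometric tails. The expected cost of reaching the target from age $A$ is at most $CA$. Since $J_N$ is nondecreasing in $N$,
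$$J_N(Z)\le J_N^-+C\qquad(Z\in\mathcal Z_1).\tag{15}$$

Now alternate between reaching the minimizing state in this way and running the optimal $N$-stage policy. Each cycle lasts at least $N$ stages. By (14), its expected cost is at most $J_N^-+O(\sqrt N)$. The renewal–reward theorem gives
$$J_N^-\ge N\bar A_\Delta-O(\sqrt N).\tag{16}$$

*Step 2: Idling after a large reported age is strictly suboptimal.* Fix $Z=(A,b,\sigma)$ and $N\ge\Delta+2$, and let $\tau$ be the slot of the first actuation. Under any policy, the cost from $Z$ equals $(A-1)\mathbb E[\tau\wedge N]$ plus the cost of the corresponding policy from $(1,b,\sigma)$.

Given the first action $d$, the time $\tau$ is minimized pathwise by transmitting in all later slots. Call this minimum $\tau_d$. Then
$$Q_N(Z,0)\ge(A-1)\mathbb E[\tau_0\wedge N]+J_N^- .$$
For the other action, transmit until the first actuation, when the state enters $\mathcal Z_1$, and continue optimally. Since $\mathbb E[\tau_1^2]\le C$, inequality (15) gives
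$$Q_N(Z,1)\le(A-1)\mathbb E[\tau_1\wedge N]+J_N^-+C .$$

We always have $\tau_1\le\tau_0$. If $M(1)=\dots=M(\Delta)=0$ and $M(\Delta+1)=\Lambda(\Delta+1)=1$, then $\tau_1=\Delta+1<\tau_0$. Therefore
$$Q_N(Z,0)-Q_N(Z,1)\ge(A-1)\bar\mu^\Delta w-C .$$
Choose an integer $A_0$ such that the right side is at least $1$ for all $A>A_0$.

*Step 3: Policies without feedback.* Take such a policy with finite average AoA. Let $T_N=\sum_{j<N}\mathbb E[A(j)]$, and let $S_N$ be its expected number of idle slots up to $N$. Telescoping the dynamic programming recursion gives
$$T_N=\mathbb E[J_N(Z(0))]+\sum_{j<N}\mathbb E\big[Q_{N-j}(Z(j),d(j+\Delta+1))-J_{N-j}(Z(j))\big],$$
and every summand is nonnegative.

For $j\ge A_0$, the event $M(j-A_0+1)=\dots=M(j)=0$ forces $A(j)>A_0$. It is independent of the actions. Step 2 and (16) thus give
$$T_N\ge N\bar A_\Delta+\bar\mu^{A_0}S_N-O(\sqrt N).$$
Since $f\ge-1/\lambda$, Lemma 1 gives $S_N\ge\lambda(N\bar A^{*,I}-T_N)-O(\sqrt N)$. With $\gamma=\lambda\bar\mu^{A_0}$, we obtain
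$$(1+\gamma)\bar A\ge\bar A_\Delta+\gamma\bar A^{*,I}.$$
Taking the infimum over the policy proves (6).

If $\bar A_\Delta=\bar A_\infty$, then (6) forces both to equal $\bar A^{*,I}$. The converse follows from $\bar A_\Delta\le\bar A_\infty\le\bar A^{*,I}$. ∎

## Appendix C: Proof of Theorem 4

### A. Bounds on $\eta_b$

For $\lambda\ge\mu$ and $1\le b\le B_m+1$, we claim that
$$\eta\ge\frac1{B_m+1},\qquad 1-(1-\eta)^{b/2}\le\eta_b\le b\eta.\tag{17}$$

We have $\eta_b=1-\frac\mu\lambda+\frac\mu\lambda(p_{B_m}+\dots+p_{B_m-b+1})$, and $p_j$ is nondecreasing in $j$. This gives $\eta\ge p_{B_m}\ge1/(B_m+1)$ and $\eta_b\le b\eta$.

Next, $p_j/(p_0+\dots+p_j)=1/\sum_{i\le j}r^{-i}\ge p_{B_m}$ for every $j$. Hence $1-\eta_b\le\lambda c_b\le(1-p_{B_m})^b$. Finally, $1-p_{B_m}\le1/r\le\mu/\lambda$, so $(1-p_{B_m})^2\le1-\eta$. This proves (17).

### B. Lower Bounds on $\Delta^*$

Let $n=\Delta^*$ and $t=(n+1)\ln(1/\bar\mu)\ge\mu(n+1)$. By Theorem 1 and Lemma 2(ii), $G(b,1^n)\ge0$ for every $b$. We use two values of $b$.

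First take $b=0$. We have $f(n+1)\le(n+1)v-c_1\mathbb 1\{\beta=1\}$ and $\mathbb E[v]\le(n+1)\lambda$. Considering exactly one arrival and no reception gives $\Pr\{\beta=1\}\ge(n+1)\lambda z^n$. Therefore
$$n+1\ge c_1z^n\ge c_1(1-2\lambda n)\ge c_1-2n,$$
that is,
$$3n+1\ge c_1=(1-\eta)/\mu.\tag{18}$$

Second, we show that
$$e^{-t}\le(16t+4)\eta.\tag{19}$$
Let $K=\lceil6t\rceil+1$. If $\eta>1/2$, the right side of (19) exceeds $1$. By (17), the same is true if $K>B_m$.

Otherwise $\lambda\le2\mu$, and we take $b=K$. If fewer than $K$ receptions occur in the first $n$ slots, then $A(n)=I(n)$ and $v=1$, so
$$\mu f(n+1)\le\mu I(n)-1+\eta\beta .$$
On the complementary event, $\mu f(n+1)\le t$, so the same bound holds after adding $t+1$. That event has probability at most $t^K/K!\le e^{2t}2^{-K}\le e^{-2t}/2$. Also $\mathbb E[\beta]\le K+\lambda(n+1)\le8t+2$. Therefore
$$0\le\mu G(K,1^n)\le-e^{-t}+(8t+2)\eta+\tfrac12e^{-t},$$
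which is (19).

If $\eta\le1/16$, then (19) gives $\ln(1/\eta)\le5t+\ln4$, and hence $\ln(1/\eta)\le10t$. If $\eta>1/16$, then $\ln(1/\eta)\le3(1-\eta)$, and (18) gives $\ln\eta/\ln\bar\mu\le9n+3$. In both cases $U\le10(n+1)$. Together with Theorem 3(i), this proves part (i).

Theorem 3(i) also gives $t\le\ln(1/\eta)+\ln(1/\bar\mu)$. Inserting this into the right side of (19) proves the lower bound on $\Delta^*$ in (12).

### C. Upper Bound on $\Delta^*$

Constants now depend only on $\mu$. By Theorem 3(i), we may assume that $\eta$ is sufficiently small. Since $0\le\lambda-\mu\le\eta$, we then have $\bar\lambda\ge\bar\mu/2$ and $1\le r\le1+O(\eta)$.

Define $\epsilon\in(0,1/2)$ by $(\mu\bar\mu/2)^\epsilon=\bar\mu^{1/2}$. Let $n$ be the least positive integer with
$$\bar\mu^{n+1}\le\epsilon n\eta/16 .$$
Then $n$ equals the fraction in (12) up to $O(1)$. As $\eta\to0$, we have $n\to\infty$ and $n\eta\to0$, so we may assume that $r^n\le2$.

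By Lemma 2(i), it suffices to show that $G(b,\sigma)\ge0$ for all $b$ and all $\sigma\in\{0,1\}^n$. By Lemma 3, we only need to treat words with fewer than $1/\mu$ zeros. For these it is enough to prove
$$\mathbb E[\eta_\beta v]+\mu\,\mathbb E[(A(n)-I(n))v]\ge\bar\mu^{n+1}.\tag{20}$$
Both terms on the left are nonnegative.

*Case $b\ge\epsilon n$.* Iterating (1) gives
$$B(n)\ge b-\max_{0\le j\le n}\sum_{i=j+1}^n(M(i)-\Lambda(i)).$$
The summands have nonpositive mean and variance at most $1/2$. By Kolmogorov's inequality, $B(n)\ge\epsilon n/2$ with probability at least $1-2/(\epsilon^2n)\ge1/2$. On this event $v=1$, and (17) gives $\eta_\beta\ge1-e^{-\epsilon n\eta/4}\ge\epsilon n\eta/8$. The first term in (20) is therefore at least $\epsilon n\eta/16\ge\bar\mu^{n+1}$.

*Case $b<\epsilon n$.* Let $\sigma$ contain $m+1$ transmissions, the last one in slot $j$. For large $n$, we have $b\le m<n$. Consider the event on which all of the following hold:

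- no energy arrives in the idle slots before $j$;
- $B(j-1)=0$;
- $M(j)=1$ and $\Lambda(j)=0$;
- $\Lambda(n+1)=1$.

On this event the last reception finds no energy, so $A(n)-I(n)\ge1$. Also $v=1$. The probability of the event is at least $\bar\lambda^{1/\mu}\,\mathbf P^m(b,0)\,x\lambda$.

The chain $\mathbf P$ is reversible, and it is stochastically monotone by (1). Hence
$$\mathbf P^\ell(0,i)=r^i\mathbf P^\ell(i,0)\le2\mathbf P^\ell(0,0)\qquad(i\le\ell<n).$$
Summing over $i$ gives $\mathbf P^\ell(0,0)\ge1/(2n)$. It follows that
$$\mathbf P^m(b,0)\ge x^b\,\mathbf P^{m-b}(0,0)\ge\frac{\bar\mu^{n/2}}{2n}.$$
The second term in (20) is thus at least a constant times $\bar\mu^{n/2}/n$. This exceeds $\bar\mu^{n+1}$ for large $n$.

Hence $\Delta^*\le n$, which completes the proof of (12). ∎

## Appendix D: Proof of Theorem 5

### A. Proof of Theorem 5(iii)

By (2), $\bar A^{*,I}>1/\lambda$. By Theorem 1, it suffices to show that $\bar A_\infty<1/\lambda$ for large $B_m$. Let $\theta=\lambda/\mu$ and use
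$$d(k)=\lfloor\theta k\rfloor-\lfloor\theta(k-1)\rfloor .$$
This is the regular sequence of Hajek [15], a slotted form of the uniform updating in [5]. Constants below do not depend on $B_m$.

*The average AoI.* A window of $\ell$ slots contains $\lfloor\theta\ell\rfloor$ or $\lfloor\theta\ell\rfloor+1$ transmissions, and $\theta\ell$ on average. The time average of $\Pr\{I(k)>\ell\}$ is therefore $\psi(\theta\ell)$, where $\psi$ is the piecewise linear interpolation of $j\mapsto\bar\mu^j$. By Jensen's inequality,
$$\psi(\theta\ell)\le\mathbb E\big[\psi(\mathrm{Bin}(\ell,\theta))\big]=\bar\lambda^\ell,$$
with strict inequality for $\ell=2$. Summing over $\ell\ge0$, with dominated convergence, shows that the average AoI satisfies $\bar I<1/\lambda$. It does not depend on $B_m$.

*The gap between the two ages.* Call a reception *wasted* if it finds no energy. The event $\{I(k)\le\ell<A(k)\}$ requires $B(k-\ell)=0$. It also requires that no transmission in the last $\ell$ slots has $M=\Lambda=1$. Its probability is thus at most $\Pr\{B(k-\ell)=0\}(1-w)^{\theta\ell-1}$.

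An empty battery is followed by a wasted reception within $\lceil1/\theta\rceil$ slots with probability at least $\mu\bar\lambda^{\lceil1/\theta\rceil}$. Summing over $\ell$, we see that $\bar A-\bar I$ is at most a constant times the upper long-run rate of wasted receptions.

*The rate of wasted receptions.* Let $W(k)$ and $D(k)$ indicate a wasted reception and a discarded energy unit, respectively. Put $X(k)=B(k)+\mu\lfloor\theta k\rfloor-\lambda k$, so that $B(k)-1\le X(k)\le B(k)$. Then
$$X(k)-X(k-1)=(\Lambda(k)-\lambda)-d(k)(M(k)-\mu)+W(k)-D(k).$$
Since $X$ is bounded, $W$ and $D$ have the same upper long-run expected rate.

The increments of $X$ are at most $2$ in absolute value. Moreover, $W(k)=1$ implies $X(k-1)\le0$, and $D(k)=1$ implies $X(k-1)\ge B_m-1$. Therefore
$$\mathbb E[X(k)^2-X(k-1)^2]\le4-2(B_m-1)\mathbb E[D(k)].$$
The common rate is at most $2/(B_m-1)$. Hence $\bar A_\infty\le\bar I+O(1/B_m)<1/\lambda$ for large $B_m$. ∎

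### B. Proof of Theorem 5(iv)

Here $r=1-\kappa/(\bar\mu B_m)+O(B_m^{-2})$. Hence $\max_bp_b=O(1/B_m)$, and
$$B_m\eta\ \to\ \zeta=\frac{\kappa/\bar\mu}{e^{\kappa/\bar\mu}-1}-\kappa .$$
The limit $\zeta$ has the sign of $\kappa_c-\kappa$. If $\zeta>0$, Theorem 3(i) gives $\Delta^*=O(\ln B_m)$.

Let $\zeta<0$. The increments of $\eta_b$ are $O(1/B_m)$. So there is an $\epsilon\in(0,1/4)$ such that, for large $B_m$, we have $\eta_b\le\zeta/(2B_m)$ whenever $1\le b\le2\epsilon B_m$.

Run always-transmit from $b=\lceil\epsilon B_m\rceil$ for $n=\lfloor\epsilon^2B_m^2/(128\ln B_m)\rfloor$ slots. The total drift $n(\mu-\lambda)$ is $o(B_m)$. By Hoeffding's maximal inequality, the battery stays within $\epsilon B_m/2$ of $b$ except with probability at most $2B_m^{-4}$.

When it stays there, $\mu f(n+1)\le\mu I(n)-1+\zeta/(2B_m)$. In all cases $\mu f(n+1)\le n+1$. Since $\mathbb E[\mu I(n)-1]<0$,
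$$\mu G(b,1^n)\le\frac{\zeta}{2B_m}+O(nB_m^{-4})<0$$
for large $B_m$. Lemma 2(ii) and Theorem 1 give $\Delta^*>n$. ∎
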